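\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{The Value of Commitment Beyond Stable Strategies\\ and Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent I study a principal whose payoff is concave in the mechanism and linear in a strategy chosen from a compact convex constraint set. An envelope inequality at an optimal mechanism is necessary and sufficient for commitment to have no value under every convex Lipschitz cost that leaves this mechanism optimal. It is strictly weaker than the stable preferred strategies condition of Hancart (2025). In principal-agent problems with any distribution of types and a compact metric action set, it holds if the principal's value from each type is continuous and the action set is countable. If her payoff is Lipschitz in the action, countability can be weakened to the requirement that no Lipschitz function maps the action set onto $[0,1]$. Neither class of action sets can be enlarged.
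\end{abstract}

\section{Introduction}

Most of mechanism and information design assumes that the principal will carry out whatever she announces. In many applications nothing forces her to. It is then important to know whether the solution found under commitment is also an equilibrium when she can change it in secret.

I use the framework of \citet{hancart}. The principal selects a mechanism $\alpha\in A$ together with a strategy $\sigma$ from a constraint set $C(\alpha)\subseteq\Sigma$, for instance the set of an agent's best-replies. Her payoff $v(\alpha,\sigma)$ is concave in $\alpha$ and linear in $\sigma$, and $C(\alpha)$ is compact and convex. Committing to $\alpha$ is worth
\[
V(\alpha)=\max_{\sigma\in C(\alpha)}v(\alpha,\sigma).
\]
Let $P(\alpha)$ be the set of strategies that attain this maximum. A mechanism $\alpha$ is \emph{optimal} if it maximises $V$. It is \emph{credible} if some $\sigma\in P(\alpha)$ satisfies $v(\alpha,\sigma)\ge v(\beta,\sigma)$ for all $\beta\in A$. Commitment has \emph{no value} if some optimal mechanism is credible.

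For finite-dimensional $A$ and $\Sigma$, \citet{hancart} proves that commitment has no value if there are \emph{stable preferred strategies} at an optimal mechanism $\alpha^*$: every $\alpha$ close to $\alpha^*$ admits a $\sigma\in C(\alpha)$ with $v(\alpha^*,\sigma)=V(\alpha^*)$. He deduces that continuity of $V$ at $\alpha^*$ is enough when the agent has finitely many pure strategies, and observes that this step needs finiteness. His results unify the theorem of \citet{bdl} on aligned games and that of \citet{lipnowski} on finite sender-receiver games.

My first result replaces stability by a strictly weaker envelope inequality, in any dimension, and adds a converse. The inequality holds at an optimal mechanism if and only if commitment has no value under every convex Lipschitz cost $c(\alpha)$ that leaves the mechanism optimal. Stability, continuity and alignment all survive the introduction of such a cost. The envelope inequality is the weakest sufficient condition that does.

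I then determine exactly how far finiteness can be relaxed. Consider an agent with one type and a compact metric action set $S$. Continuity of $V$ on a compact $A$ removes the value of commitment for all continuous payoffs if and only if $S$ is countable. It does so for all payoffs that are Lipschitz in the action if and only if no Lipschitz function maps $S$ onto $[0,1]$. This places the threshold at Hausdorff dimension one. The positive results hold for any distribution of types, provided continuity holds type by type.

There are two applications. Lipnowski's theorem extends to every compact metric state space and to the same action sets. And if the agent takes one of $m$ actions in each of infinitely many periods, continuity of $V$ is sufficient exactly when the principal's discount factor is below $1/m$.

Other results on the value of commitment use different hypotheses. \citet{ver} assume that the principal cares only about the agent's payoff and type. \citet{kl} give a characterisation for generic finite sender-receiver games, and point out that Lipnowski's continuity assumption is not generic.

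\section{Results}

Let $A$ be a convex subset of a normed space and $\Sigma$ a compact convex subset of a topological vector space.\footnote{\citet{hancart} states that $\Sigma$ is closed. His proof uses compactness, and I read his result with that assumption.} Each $C(\alpha)$ is non-empty, closed and convex. The payoff $v$ is concave in $\alpha$, and affine and continuous in $\sigma$. Hence $P(\alpha)$ is non-empty, compact and convex.

A \emph{cost} is a convex Lipschitz function $c:A\to\R$. Under the cost $c$, the principal's payoff is $v(\alpha,\sigma)-c(\alpha)$. Her value function becomes $V-c$, while $C$ and $P$ do not change.

Fix $\alpha^*\in A$. For $\beta\in A$ and $t\in[0,1]$, write $\alpha_t=(1-t)\alpha^*+t\beta$, and define
\begin{align*}
w(\beta)&=\min_{\sigma\in P(\alpha^*)}v(\beta,\sigma)-V(\alpha^*),\\
D(\beta)&=\inf_{0<\eta<1}\ \sup\left\{\frac{V(\alpha)-V(\alpha^*)}{t}:\ 0<t\le\eta,\ \alpha\in A,\ \|\alpha-\alpha_t\|\le\eta t\right\}.
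\end{align*}
Thus $w(\beta)$ is the gain from a secret switch to $\beta$, against the preferred strategy that makes this switch least tempting. The number $D(\beta)\in[-\infty,\infty]$ is an upper directional derivative of $V$. Taking $\alpha=\alpha_t$ shows that
\begin{equation}\label{radial}
D(\beta)\ge\limsup_{t\downarrow0}\frac{V(\alpha_t)-V(\alpha^*)}{t}.
\end{equation}
The \emph{envelope inequality} holds at $\alpha^*$ if
\[
D(\beta)\ge w(\beta)\qquad\text{for all }\beta\in A.
\]
It asks that a small announced move towards $\beta$ earn at least a proportional share of the gain from the secret switch. It is a one-sided analogue of the formulas in \citet{ms}, for a constraint set that moves with the parameter.

\begin{proposition}\label{main}
Let $\alpha^*\in A$.
\begin{enumerate}
\item[(a)] If the envelope inequality holds at $\alpha^*$, then $\alpha^*$ is credible under every cost under which it is optimal. In particular, if $\alpha^*$ also maximises $V$, commitment has no value.
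\item[(b)] If $\alpha^*$ maximises $V$ and the envelope inequality fails at $\alpha^*$, there is a cost under which $\alpha^*$ is the unique optimal mechanism and is not credible.
\end{enumerate}
\end{proposition}

The use of concavity to pass from local to global deviations comes from \citet{bdl} and \citet{hancart}. I replace their fixed point with the standard minimax argument \citep{fan}. The cost in (b) is an exact penalty in the spirit of \citet{clarke}.

\begin{proof}
(a) Let $\alpha^*$ maximise $V-c$, where $c$ has Lipschitz constant $K$. If $\|\alpha-\alpha_t\|\le\eta t$, then
\[
V(\alpha)-V(\alpha^*)\le c(\alpha)-c(\alpha^*)\le t\big(c(\beta)-c(\alpha^*)\big)+K\eta t.
\]
Hence $w(\beta)\le D(\beta)\le c(\beta)-c(\alpha^*)$. Setting $g(\beta,\sigma)=v(\beta,\sigma)-c(\beta)-V(\alpha^*)+c(\alpha^*)$, we have
\begin{equation}\label{each}
\min_{\sigma\in P(\alpha^*)}g(\beta,\sigma)\le0\qquad\text{for all }\beta\in A.
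\end{equation}

Credibility means that the closed sets $\{\sigma\in P(\alpha^*):g(\beta,\sigma)\le0\}$, $\beta\in A$, have a common point. Suppose they do not. By compactness, finitely many of them, given by $\beta_1,\dots,\beta_n$, have no common point. The compact convex set
\[
\{(g(\beta_1,\sigma),\dots,g(\beta_n,\sigma)):\sigma\in P(\alpha^*)\}
\]
then misses the non-positive orthant of $\R^n$. Strict separation gives weights $\lambda_i\ge0$ that sum to one and satisfy $\sum_i\lambda_ig(\beta_i,\sigma)>0$ for all $\sigma\in P(\alpha^*)$. By concavity, $g(\sum_i\lambda_i\beta_i,\sigma)>0$ for all these $\sigma$. This contradicts \eqref{each}.

(b) Choose $\beta\in A$ and $r\in\R$ with $D(\beta)<r<w(\beta)$. There is $\eta\in(0,1)$ such that
\begin{equation}\label{cone}
V(\alpha)-V(\alpha^*)\le rt\qquad\text{whenever }0\le t\le\eta\text{ and }\|\alpha-\alpha_t\|\le\eta t.
\end{equation}
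Define
\[
c_0(\alpha)=\min_{0\le t\le\eta}\Big\{rt+\frac{|r|}{\eta}\|\alpha-\alpha_t\|\Big\}.
\]
The expression in braces is jointly convex in $(\alpha,t)$ and uniformly Lipschitz in $\alpha$, so $c_0$ is a cost. The expression is also at least $V(\alpha)-V(\alpha^*)$. If $\|\alpha-\alpha_t\|\le\eta t$, this follows from \eqref{cone}. Otherwise the expression is non-negative, and $V(\alpha)\le V(\alpha^*)$. Thus $c_0\ge V-V(\alpha^*)$, and taking $t=0$ then gives $c_0(\alpha^*)=0$.

Pick $\epsilon>0$ with $r+\epsilon\|\beta-\alpha^*\|<w(\beta)$ and let $c(\alpha)=c_0(\alpha)+\epsilon\|\alpha-\alpha^*\|$. Then $\alpha^*$ is the unique maximiser of $V-c$. For every $\sigma\in P(\alpha^*)$, concavity gives
\[
v(\alpha_\eta,\sigma)-v(\alpha^*,\sigma)\ge\eta w(\beta)>\eta r+\eta\epsilon\|\beta-\alpha^*\|\ge c(\alpha_\eta)-c(\alpha^*).
\]
So $\alpha_\eta$ is a profitable deviation and $\alpha^*$ is not credible.
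\end{proof}

Under stable preferred strategies, the change of strategy forced by a small change of mechanism costs the principal nothing when it is evaluated at $\alpha^*$. It is enough that this loss be of smaller order than the change of mechanism, along one sequence in each direction.

\begin{proposition}\label{first}
Suppose that $C$ has a closed graph and that, for every $\beta\in A$,
\begin{equation}\label{fos}
\limsup_{t\downarrow0}\ \frac1t\Big(\max_{\sigma\in C(\alpha_t)}v(\alpha^*,\sigma)-V(\alpha^*)\Big)\ge0.
\end{equation}
Then the envelope inequality holds at $\alpha^*$.
\end{proposition}

\begin{proof}
Take $t_k\downarrow0$, $\epsilon_k\downarrow0$ and $\sigma_k\in C(\alpha_{t_k})$ with $v(\alpha^*,\sigma_k)\ge V(\alpha^*)-\epsilon_kt_k$. Let $\sigma$ be a cluster point of $(\sigma_k)$. Then $\sigma\in C(\alpha^*)$ and $v(\alpha^*,\sigma)\ge V(\alpha^*)$, so $\sigma\in P(\alpha^*)$. By concavity, $V(\alpha_{t_k})\ge(1-t_k)v(\alpha^*,\sigma_k)+t_kv(\beta,\sigma_k)$. Therefore
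\[
\frac{V(\alpha_{t_k})-V(\alpha^*)}{t_k}\ge v(\beta,\sigma_k)-V(\alpha^*)-\epsilon_k.
\]
By \eqref{radial}, $D(\beta)\ge v(\beta,\sigma)-V(\alpha^*)\ge w(\beta)$.
\end{proof}

In Hancart's model $C$ has a closed graph, and stable preferred strategies make the bracket in \eqref{fos} non-negative for small $t$. His main result therefore follows from Propositions \ref{main} and \ref{first}. Example \ref{strict} shows that the improvement is strict within his model.

\section{Principal-agent problems}

The agent has a type $\theta$ drawn from a probability space $(\Theta,\mu)$. Actions lie in a compact metric space $(S,d)$. Type $\theta$ chooses from a non-empty closed set $S_\theta\subseteq S$ that is measurable in $\theta$, meaning that $\theta\mapsto d(s,S_\theta)$ is measurable for each $s$. The agent's payoff $u(\alpha,s,\theta)$ and the principal's payoff $v(\alpha,s,\theta)$ are measurable in $\theta$ and jointly continuous in $(\alpha,s)$. The function $v$ is concave in $\alpha$, and bounded when $\alpha$ ranges over a bounded set.

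The set $\Sigma$ consists of the measurable maps $\sigma:\Theta\to\Delta S$, identified up to null sets, and $v(\alpha,\sigma)$ is the expected payoff. Let $B_\theta(\alpha)\subseteq S_\theta$ be the set of best-replies of type $\theta$. A strategy belongs to $C(\alpha)$ if it is concentrated on $B_\theta(\alpha)$ for almost every $\theta$. I call this a \emph{principal-agent problem}. Hancart treats the case where $\Theta$ and $S$ are finite. Write
\[
V_\theta(\alpha)=\max_{s\in B_\theta(\alpha)}v(\alpha,s,\theta),\qquad
w_\theta(\beta)=\min_{s\in P_\theta(\alpha^*)}v(\beta,s,\theta)-V_\theta(\alpha^*),
\]
where $P_\theta(\alpha)$ is the set of actions that attain the first maximum.

I use two standard facts about Carath\'eodory functions, that is, functions measurable in $\theta$ and continuous in $s$. First, $\Sigma$ is compact in the weakest topology that makes the expectation of every bounded Carath\'eodory function continuous \citep{balder}. Second, maximising a Carath\'eodory function over a measurable correspondence with non-empty compact values gives a measurable value and a measurable correspondence of maximisers, which has a measurable selection \citep[Theorem 18.19]{ab}.

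The set $C(\alpha)$ is therefore non-empty. It is closed and convex because it is the set on which the expectation of $d(s,B_\theta(\alpha))$ vanishes. So the assumptions of Section 2 hold. Taking measurable selections also gives
\begin{equation}\label{agg}
V(\alpha)=\int V_\theta(\alpha)\,d\mu,\qquad w(\beta)=\int w_\theta(\beta)\,d\mu.
\end{equation}

Call $S$ \emph{thin} if no Lipschitz function maps it onto $[0,1]$. By truncating and rescaling, this is the same as saying that no real Lipschitz function on $S$ has a non-degenerate interval in its range. A space of one-dimensional Hausdorff measure zero is thin, since its Lipschitz images in $\R$ are null. A compact metric space of Hausdorff dimension greater than one is never thin \citep[Theorem 1.1]{kmz}. A compact $S\subset\R$ is thin if and only if its Lebesgue measure $\lambda(S)$ is zero, since $s\mapsto\lambda(S\cap(-\infty,s])$ maps it onto $[0,\lambda(S)]$.

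Say that $v$ is \emph{Lipschitz in the action} if, for each type and each bounded set of mechanisms, the functions $v(\alpha,\cdot,\theta)$ have a common Lipschitz constant. Finiteness will be replaced by the following assumption:
\begin{equation}\label{T}
\text{$S$ is countable, or $S$ is thin and $v$ is Lipschitz in the action.}\tag{T}
\end{equation}

\begin{proposition}\label{thin}
Consider a principal-agent problem that satisfies \eqref{T}. If $\alpha^*$ has a neighbourhood on which every $V_\theta$ is continuous, the envelope inequality holds at $\alpha^*$. If $\alpha^*$ is also optimal, it is credible and commitment has no value.
\end{proposition}

A continuous selection from finitely many smooth functions inherits its directional derivatives from those functions \citep{scholtes}. Step 1 below provides a substitute for this fact when there are infinitely many. It shows that if the value falls while the payoff from each selected action does not, then the actions can be mapped onto the interval of values passed through.

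\begin{proof}
Fix $\beta\in A$. Choose $T_0\in(0,1/2]$ such that $t\mapsto V_\theta(\alpha_t)$ is continuous on $[0,T_0]$ for every $\theta$.

\emph{Step 1.} Fix $\theta$, $T\in(0,T_0]$ and $r\in\R$, and suppose that
\begin{equation}\label{slope}
v(\beta,s,\theta)-v(\alpha_t,s,\theta)\ge r(1-t)\qquad\text{for all }t\in[0,T]\text{ and }s\in P_\theta(\alpha_t).
\end{equation}
I claim that $V_\theta(\alpha_T)-V_\theta(\alpha^*)\ge rT$.

Let $W(t)=V_\theta(\alpha_t)-rt$ and $\phi(t,s)=v(\alpha_t,s,\theta)-rt$. Define $f:S\to\R$ by
\[
f(s)=\min_{0\le t\le T}\max\{W(t),\phi(t,s)\}.
\]
Suppose that the claim fails, so that $W(T)<W(0)$, and take any $y\in(W(T),W(0))$. By continuity there is a first time $t_y\in(0,T)$ at which $W(t_y)=y$, and $W>y$ on $[0,t_y)$. Take $s\in P_\theta(\alpha_{t_y})$. Then $\phi(t_y,s)=y$, and \eqref{slope} says that $\phi(1,s)\ge\phi(t_y,s)$. By concavity, $\phi(\cdot,s)\ge y$ on $[t_y,1]$. So the maximum in the definition of $f(s)$ is at least $y$ at every $t$, and equals $y$ at $t_y$. Hence $f(s)=y$.

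The range of $f$ thus contains the interval $(W(T),W(0))$. This is impossible if $S$ is countable. If $v$ is Lipschitz in the action, the functions $\max\{W(t),\phi(t,\cdot)\}$ have a common Lipschitz constant. Then $f$ is Lipschitz and $S$ is not thin. Both cases of \eqref{T} are contradicted, which proves the claim.

\emph{Step 2.} Let $M$ bound $|v(\alpha_t,s,\theta)|$ over all $t\in[0,1]$, $s$ and $\theta$. Since $T_0\le1/2$, condition \eqref{slope} holds with $r=-4M$. Therefore
\begin{equation}\label{dom}
\frac{V_\theta(\alpha_T)-V_\theta(\alpha^*)}{T}\ge-4M\qquad\text{for all }\theta\text{ and }T\in(0,T_0].
\end{equation}

\emph{Step 3.} Fix $\theta$ and $r<w_\theta(\beta)$. Then \eqref{slope} holds for all small $T$. If it did not, there would be $t_k\to0$ and $s_k\in P_\theta(\alpha_{t_k})$ with
\[
v(\beta,s_k,\theta)-V_\theta(\alpha_{t_k})<r(1-t_k).
\]
Pass to a subsequence along which $s_k\to s$. Continuity of $u$ gives $s\in B_\theta(\alpha^*)$. Continuity of $v$ and $V_\theta$ gives $v(\alpha^*,s,\theta)=V_\theta(\alpha^*)$. So $s\in P_\theta(\alpha^*)$, and in the limit $w_\theta(\beta)\le r$, a contradiction. By Step 1,
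\[
\liminf_{T\downarrow0}\frac{V_\theta(\alpha_T)-V_\theta(\alpha^*)}{T}\ge w_\theta(\beta).
\]
The bound \eqref{dom} allows us to apply Fatou's lemma along $T=1/k$. Together with \eqref{radial} and \eqref{agg}, it gives $D(\beta)\ge w(\beta)$. The last assertion follows from Proposition \ref{main}(a).
\end{proof}

With a continuum of types, continuity of the average $V$ would not be enough. Let $\theta$ be uniform on $[0,1]$, $A=[0,1]$, $S=\{0,1\}$, $u=s(\alpha-\theta)$ and $v=\alpha-3s$. Then $V(\alpha)=-2\alpha$, but only $\alpha=1$ is credible.

The next result shows that \eqref{T} cannot be relaxed for any action set. It also shows that continuity at the optimum alone, which is what Hancart assumes, is insufficient for every infinite action set.

\begin{proposition}\label{sharp}
Fix a non-empty compact metric space $S$. Consider the principal-agent problems with $A$ compact and a single type who chooses from $S$.
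\begin{enumerate}
\item[(a)] Commitment has no value in every such problem in which $V$ is continuous at some optimal mechanism if and only if $S$ is finite.
\item[(b)] Commitment has no value in every such problem in which $V$ is continuous if and only if $S$ is countable.
\item[(c)] Commitment has no value in every such problem in which $V$ is continuous and $v$ is Lipschitz in the action if and only if $S$ is thin.
\end{enumerate}
\end{proposition}

\begin{proof}
Sufficiency in (b) and (c) follows from Proposition \ref{thin}, as a continuous $V$ has a maximiser. Sufficiency in (a) is Hancart's argument. If $S$ is finite, some action $s$ belongs to $P_\theta(\alpha_{1/k})$ for infinitely many $k$. Continuity of $V$ at $\alpha^*$ gives $v(\alpha^*,s)=V(\alpha^*)$, so \eqref{fos} holds. The graph of $C$ is closed because $u$ is continuous, and Propositions \ref{main} and \ref{first} apply.

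For necessity, let $f:S\to[0,1]$ be a continuous function whose range contains $0$ and $2^{-k}$ for every integer $k\ge0$. Let
\begin{equation}\label{counter}
A=[0,1],\qquad u(\alpha,s)=2\alpha f(s)-f(s)^2,\qquad v(\alpha,s)=\alpha-3f(s).
\end{equation}
A best-reply minimises $|f(s)-\alpha|$, so it satisfies $\alpha/2\le f(s)\le2\alpha$. Hence $-5\alpha\le V(\alpha)\le-\alpha/2$. The unique optimal mechanism is $0$, and $V$ is continuous there. Since $v$ is strictly increasing in $\alpha$, this mechanism is not credible. If $f$ is onto, then $V(\alpha)=-2\alpha$ is continuous everywhere. It remains to find a suitable $f$ in each case.

If $S$ is infinite, take an accumulation point $\bar s$ and points $s_0,s_1,\dots$ whose distances $d_k$ to $\bar s$ decrease strictly to zero. Let $h:[0,\infty)\to[0,1]$ be continuous with $h(0)=0$ and $h(d_k)=2^{-k}$, and set $f(s)=h(d(s,\bar s))$. This proves (a).

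If $S$ is uncountable, it contains a homeomorphic copy of the Cantor set, which maps continuously onto $[0,1]$. Tietze's theorem extends this map to $S$. This proves (b).

If $S$ is not thin, take $f$ Lipschitz and onto. Then $v$ is Lipschitz in the action. This proves (c).
\end{proof}

A game is \emph{aligned} at $\alpha$, in the sense of \citet{bdl}, if all best-replies to $\alpha$ give the principal the same payoff. Limits of best-replies are best-replies, so alignment at $\alpha$ implies continuity of $V$ at $\alpha$ in the problems above, as Hancart notes for finite $S$. The games \eqref{counter} are aligned at $0$, and at every mechanism when $f$ is onto. Proposition \ref{sharp} therefore remains true with alignment in place of continuity.

Once costs are allowed, continuity is also necessary. The next result includes a converse for finite problems.

\begin{proposition}\label{iff}
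Consider a principal-agent problem that satisfies \eqref{T}, with $A$ compact and countably many types, each of positive probability. Suppose that $v$ is Lipschitz in $\alpha$, uniformly in $(s,\theta)$. Then commitment has no value under every cost if and only if $V$ is continuous.
\end{proposition}

\begin{proof}
The functions $V_\theta$ are uniformly bounded, and they are upper semicontinuous by Berge's theorem. So $\sum_{\theta'\ne\theta}\mu(\theta')V_{\theta'}$ is upper semicontinuous. If $V$ is continuous, subtracting this sum from $V$ shows that $V_\theta$ is also lower semicontinuous. By Proposition \ref{thin}, the envelope inequality holds everywhere. For any cost $c$, the function $V-c$ has a maximiser, which is credible by Proposition \ref{main}(a).

Conversely, let $K$ exceed the Lipschitz constant of $v$, fix $\beta\in A$ and let $c(\alpha)=K\|\alpha-\beta\|$. Under this cost, $\beta$ is the principal's unique best-reply to every strategy, so no other mechanism is credible. If commitment has no value, $\beta$ must be optimal. That is, $V(\alpha)-V(\beta)\le K\|\alpha-\beta\|$ for all $\alpha$. Since $\beta$ is arbitrary, $V$ is Lipschitz.
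\end{proof}

I now turn to sender-receiver games. The state $\omega$ lies in a compact metric space $\Omega$ and has prior $p_0$. The receiver chooses $s\in S$. His payoff $\hat u(s,\omega)$ and the sender's payoff $\hat v(s,\omega)$ are continuous. Let $\hat V(p)$ be the sender's highest expected payoff over the receiver's best-replies to the belief $p\in\Delta\Omega$. As in \citet{kg}, a sender with commitment maximises $\int\hat V\,d\tau$ over the distributions of beliefs $\tau$ with mean $p_0$.

In a \emph{cheap-talk equilibrium}, beliefs satisfy Bayes' rule, the receiver best-replies to his belief after every message, and the message sent is almost surely optimal for the sender given the state. \citet{lipnowski} shows that cheap talk attains the commitment payoff when $\hat V$ is continuous and both $\Omega$ and $S$ are finite.

\begin{proposition}\label{talk}
Suppose that $S$ is countable, or that $S$ is thin and $\hat v$ is Lipschitz in $s$ uniformly in $\omega$. If $\hat V$ is continuous in the weak topology, then every optimal $\tau$ is the distribution of beliefs in a cheap-talk equilibrium, with message space $\Delta\Omega$, that gives the sender $\int\hat V\,d\tau$.
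\end{proposition}

\begin{proof}
Treat messages as types: let $\Theta=\Delta\Omega$ and $\mu=\tau$. A mechanism is a kernel that assigns to each $p$ a finite non-negative measure $\alpha(p)$ on $\Omega$, with total mass $|\alpha(p)|$ bounded in $p$ and with $\int\alpha(p)\,d\tau=p_0$. The norm is the supremum over $p$ of the total variation norm. Let $u(\alpha,s,p)$ and $v(\alpha,s,p)$ be the integrals of $\hat u(s,\cdot)$ and $\hat v(s,\cdot)$ against $\alpha(p)$. This is a principal-agent problem that satisfies \eqref{T}. The function
\[
V_p(\alpha)=|\alpha(p)|\,\hat V\big(\alpha(p)/|\alpha(p)|\big),
\]
read as zero when $\alpha(p)=0$, is continuous in $\alpha$.

Under the probability measure $|\alpha(p)|\,\tau(dp)$, the belief $\alpha(p)/|\alpha(p)|$ has mean $p_0$. Hence $V(\alpha)\le\int\hat V\,d\tau$, and the mechanism $\alpha^*(p)=p$ is optimal. By Proposition \ref{thin}, there is $\sigma\in C(\alpha^*)$ with
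\begin{equation}\label{nodev}
v(\alpha^*,\sigma)=\int\hat V\,d\tau\ge v(\beta,\sigma)\qquad\text{for all }\beta\in A.
\end{equation}

It remains to rule out deviations to individual messages, which may have probability zero. Let $R\subseteq\Delta S$ be the support of the distribution of $\sigma(p)$ under $\tau$, and let $G(\omega)=\max_{x\in R}\hat v(x,\omega)$. Fix $\epsilon>0$. By compactness, there are $x_1,\dots,x_n\in R$ such that $R$ is covered by the open sets
\[
O_j=\{x\in\Delta S:\max_\omega|\hat v(x,\omega)-\hat v(x_j,\omega)|<\epsilon\}.
\]
Each set $E_j=\sigma^{-1}(O_j)$ has $\tau(E_j)>0$. Partition $\Omega$ into Borel sets $\Omega_j$ on which $\hat v(x_j,\cdot)\ge G-\epsilon$, and define
\[
\beta(p)=\sum_{j=1}^n\frac{\mathbf 1[p\in E_j]}{\tau(E_j)}\,p_0(\,\cdot\cap\Omega_j).
\]
Then $\beta\in A$ and $v(\beta,\sigma)\ge\int G\,dp_0-2\epsilon$. As $\epsilon$ is arbitrary, \eqref{nodev} gives $v(\alpha^*,\sigma)\ge\int G\,dp_0$.

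Let the sender draw her message so that $(p,\omega)$ has distribution $\tau(dp)\,p(d\omega)$. After message $p$, let the receiver believe $p$ and play $\sigma(p)$. The messages at which $\sigma(p)$ is outside $R$, or is not a best-reply to $p$, form a null set. After those, give him instead the belief and the action of one fixed message outside that set. No message now gives the sender more than $G(\omega)$ in state $\omega$, while her expected payoff is at least $\int G\,dp_0$. Her message is therefore almost surely optimal.
\end{proof}

I close with two examples. The first separates the envelope inequality from stable preferred strategies. The second shows how thin action sets arise from discounting.

\begin{example}\label{strict}
The principal sets a policy $\alpha\in[-1,1]$. The agent picks a side $z\in\{-1,1\}$ and an effort $q\in[0,1]$. Payoffs are
\[
u=\alpha zq-q^2/2,\qquad v=-\alpha z-q^2.
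\]
A mixed strategy matters only through the mean of $(z,zq,q^2)$. We can thus take $\Sigma$ to be a compact convex subset of $\R^3$, and Hancart's standing assumptions hold.

For $\alpha\ne0$, the unique best-reply is $z=\operatorname{sign}\alpha$ and $q=|\alpha|$. At $\alpha=0$ the agent chooses $q=0$ and either side. So $V(\alpha)=-|\alpha|-\alpha^2$, and the unique optimal mechanism is $\alpha^*=0$. The best-reply $\sigma$ to any $\alpha\ne0$ gives $v(0,\sigma)=-\alpha^2<V(0)$. Stable preferred strategies fail, but \eqref{fos} holds. The mechanism $0$ is made credible by the agent mixing equally between the two sides.
\end{example}

\begin{example}\label{discount}
The principal chooses $\alpha$ once, from a compact $A$. An agent with a single type chooses $s_n\in\{0,\dots,m-1\}$ for each period $n\ge0$, where $m\ge2$. The set $S$ of sequences has the product topology and $u$ is continuous. The principal's payoff is
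\[
v(\alpha,s)=\sum_{n\ge0}\delta^nv_n(\alpha,s_0,\dots,s_n),
\]
where $\delta\in(0,1)$ and the $v_n$ are uniformly bounded, continuous and concave in $\alpha$.

\medskip
\noindent\textbf{Claim:} Given $m$ and $\delta$, commitment has no value in every such problem with a continuous value function if and only if $\delta<1/m$.
\medskip

Let $d(s,s')=\delta^n$, where $n$ is the first period in which $s$ and $s'$ differ. This metric induces the product topology and makes $v$ Lipschitz in the action. For each $n$, the set $S$ is covered by $m^n$ sets of diameter $\delta^n$. If $\delta<1/m$, it has one-dimensional Hausdorff measure zero. It is then thin, and Proposition \ref{thin} applies.

If $\delta\ge1/m$, let $\kappa=(1-\delta)/(m-1)$ and $f(s)=\kappa\sum_n\delta^ns_n\in[0,1]$. Since $\kappa\le\delta$, the intervals $[j\kappa,j\kappa+\delta]$, $j=0,\dots,m-1$, cover $[0,1]$. Every $y\in[0,1]$ can therefore be written as $j\kappa+\delta y'$ with $y'\in[0,1]$. Iterating shows that $f$ is onto. The game \eqref{counter} built from $f$ has the required form, with $v_n=(1-\delta)\alpha-3\kappa s_n$. Its value function is continuous, yet the principal earns $0$ with commitment and $-2$ without it.
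\end{example}

\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{ab}
Aliprantis, C.~D. and Border, K.~C. (2006), \emph{Infinite Dimensional Analysis}, 3rd edn, Springer.

\bibitem[Balder(1988)]{balder}
Balder, E.~J. (1988), `Generalized equilibrium results for games with incomplete information', \emph{Mathematics of Operations Research} 13(2), 265--276.

\bibitem[Ben-Porath et~al.(2023)]{bdl}
Ben-Porath, E., Dekel, E. and Lipman, B.~L. (2023), `Mechanism design for acquisition of/stochastic evidence', working paper.

\bibitem[Clarke(1983)]{clarke}
Clarke, F.~H. (1983), \emph{Optimization and Nonsmooth Analysis}, Wiley.

\bibitem[Fan(1953)]{fan}
Fan, K. (1953), `Minimax theorems', \emph{Proceedings of the National Academy of Sciences} 39(1), 42--47.

\bibitem[Hancart(2025)]{hancart}
Hancart, N. (2025), `The (no) value of commitment', arXiv:2510.07994.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
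Kamenica, E. and Gentzkow, M. (2011), `Bayesian persuasion', \emph{American Economic Review} 101(6), 2590--2615.

\bibitem[Kamenica and Lin(2024)]{kl}
Kamenica, E. and Lin, X. (2024), `Commitment and randomization in communication', arXiv:2410.17503.

\bibitem[Keleti et~al.(2014)]{kmz}
Keleti, T., M\'ath\'e, A. and Zindulka, O. (2014), `Hausdorff dimension of metric spaces and Lipschitz maps onto cubes', \emph{International Mathematics Research Notices} 2014(2), 289--302.

\bibitem[Lipnowski(2020)]{lipnowski}
Lipnowski, E. (2020), `Equivalence of cheap talk and Bayesian persuasion in a finite continuous model', working paper.

\bibitem[Milgrom and Segal(2002)]{ms}
Milgrom, P. and Segal, I. (2002), `Envelope theorems for arbitrary choice sets', \emph{Econometrica} 70(2), 583--601.

\bibitem[Scholtes(2012)]{scholtes}
Scholtes, S. (2012), \emph{Introduction to Piecewise Differentiable Equations}, Springer.

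\bibitem[Vohra et~al.(2021)]{ver}
Vohra, R., Espinosa, F. and Ray, D. (2021), `A principal-agent relationship with no advantage to commitment', Bravo Working Paper 2021-003, Brown University.

\end{thebibliography}

\end{document}
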